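\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\vr}[1]{\mathbf{#1}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Optimal Smoothing Rates of Local Stationary Smoothers\\ for Stokes and Generalized Stokes Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast $m$ steps of a stationary iteration with a bounded local stencil can smooth the error for Taylor-Hood discretizations of the (generalized) Stokes system on quasi-uniform meshes in two and three dimensions. The matrix-free Uzawa smoother of Jodlbauer, Langer, Wick, and Zulehner (2022) has the rate $O(m^{-1/2})$. We prove that no local smoother with a periodic stencil on uniform grids does better. Nevertheless, replacing the Jacobi diagonal in their smoother by nodal blocks with an explicit multiscale weight gives the rate $O(m^{-1}\log^{1+\varepsilon}m)$. More precisely, for non-decreasing $\Lambda\ge1$, the mesh-independent rate $O(\Lambda(m)/m)$ is attained by a power-bounded local smoother with a bounded preconditioning matrix if and only if $\sum_m 1/(m\Lambda(m))<\infty$. Even without these two conditions, no local stationary smoother has the rate $o(m^{-1}\log m)$.
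\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, and fix $\gamma\ge0$. The equations
\begin{equation}\label{eq:stokes}
 -\Delta u+\gamma u+\nabla p=f,\quad \div u=0 \ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega
\end{equation}
form the Stokes problem if $\gamma=0$, and the generalized Stokes problem otherwise. Mixed finite elements turn \eqref{eq:stokes} into a symmetric indefinite system
\begin{equation}\label{eq:system}
 \vr K\vr x=\vr b,\qquad \vr K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad \vr x=\begin{pmatrix}\vr u\\ \vr p\end{pmatrix}.
\end{equation}
A monolithic multigrid method combines a coarse grid correction with $m$ steps of a smoother
\begin{equation}\label{eq:iteration}
 \vr x^{j+1}=\vr x^j+\vr W(\vr b-\vr K\vr x^j),\qquad \vr S=\vr I-\vr W\vr K .
\end{equation}
In Hackbusch's theory \cite{Hackbusch}, its contraction number is bounded by a multiple of the {\it smoothing rate}, a level-independent bound for $\|\vr K\vr S^m\|$ in a suitably scaled Euclidean norm.

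The known rates for \eqref{eq:system} fall into two groups. Cheap smoothers, which only exchange information between nearby nodes, have the rate $O(m^{-1/2})$. This was shown by Verf\"urth \cite{Verfuerth} for the Richardson iteration on the normal equation, by Sch\"oberl and Zulehner \cite{SZ} for symmetric inexact Uzawa and additive Vanka-type smoothers, and by Drzisga et al.\ \cite{DJRWZ} for further block smoothers. The rate $O(1/m)$, familiar from the Poisson equation, holds for the exact and inexact Braess-Sarazin smoothers \cite{BS,Zulehner2000}. These need a global solver or preconditioner for a pressure Laplacian in every step. Jodlbauer, Langer, Wick, and Zulehner \cite{JLWZ} made the smoother of \cite{SZ} fully matrix-free by means of Chebyshev-Jacobi polynomials. They proved the rate $O(m^{-1/2})$, and they report this behavior in their experiments. To our knowledge, no better rate has been proved for any local stationary smoother, nor has one been ruled out.

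In this paper, we determine how far the rate in \cite{JLWZ} can be improved if $\vr W$ has to remain {\it local}, i.e., uniformly bounded with a stencil of bounded radius. We use quasi-uniform meshes and the Taylor-Hood elements and norms of \cite{JLWZ}, and obtain four results.
\begin{enumerate}
\item Let $\Lambda\ge 1$ be non-decreasing with
\begin{equation}\label{eq:series}
 \sum_{m=1}^\infty\frac1{m\Lambda(m)}<\infty ,
\end{equation}
e.g., $\Lambda(m)=\log^{1+\varepsilon}(m+2)$. The smoother of \cite{JLWZ} has the rate $O(\Lambda(m)/m)$ once $\diag(A)$ is replaced by an explicit matrix with one $d\times d$ block per node (Theorem~\ref{thm:upper}). This matrix does not depend on $m$, and the number of operator applications per step is unchanged.
\item Condition \eqref{eq:series} is necessary for every local smoother for which $\vr W^{-1}$ and the powers $\vr S^m$ are uniformly bounded (Theorem~\ref{thm:sum}). Both properties hold for the smoother of \cite{JLWZ} and for ours.
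\item No local smoother at all has the rate $o(m^{-1}\log m)$ (Theorem~\ref{thm:all}). In particular, none attains the Braess-Sarazin rate.
\item On uniform grids, a local smoother whose interior stencil has a level-independent period cannot beat $m^{-1/2}$ (Theorem~\ref{thm:periodic}). So the estimate in \cite{JLWZ} is sharp, and the improvement cannot be achieved within the usual setting of local Fourier analysis.
\end{enumerate}
The lower bounds concern the smoothing property of stationary iterations. Smoothers whose coefficients change from step to step, as in \cite{Lottes,Saye}, are covered only if a fixed sequence of steps is repeated. Some such restriction is necessary. If $C_n$ is the Chebyshev polynomial of the first kind, then $q(t)=(-1)^mC_{2m+1}(t)/((2m+1)t)$ satisfies $q(0)=1$ and $\|\vr K\,q(\vr K/\|\vr K\|)\|\le\|\vr K\|/(2m+1)$.

The following picture motivates the construction, but is not used in the proofs. The Uzawa smoother is a time stepping scheme for a slightly compressible viscous fluid whose density is the Jacobi weight. The errors that are smoothed most slowly are sound waves. At frequency $\lambda$, they have a residual of order $|\lambda|$ and are damped at the rate $|\lambda|^2$, which gives $m^{-1/2}$. If the density varies over $|\lambda|^{-1/2}$ cells, the wave drives a shear flow and is damped at a rate of order $|\lambda|$. We therefore let the density vary on all scales. These mechanisms are classical in physics; see \cite{EpsteinCarhart} for the absorption of sound in suspensions, \cite{LAK} for the superposition of relaxation times, and \cite{Futterman} for the limits that causality imposes on absorption. The analytic tools that we borrow are credited where they are used.

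Section~\ref{sec:setting} fixes the discretization and the class of smoothers. The new smoother is constructed and analyzed in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusions} closes with some open questions.

\section{Discretization and Local Smoothers}
\label{sec:setting}

Let $\mathcal T_\ell$, $\ell=0,1,\dots$, be shape regular, quasi-uniform meshes of convex quadrilaterals or of parallelepipeds, obtained by uniform refinement, with mesh sizes $h=h_\ell\le1$. We use continuous $\mathcal Q_k$-$\mathcal Q_{k-1}$ elements $V_h\times Q_h$ with fixed $k\ge2$ and the nodal bases. The constant pressures are kept in $Q_h$, so $\vr K$ has a one-dimensional kernel. As in \cite[Appendix~A]{JLWZ}, no element may have two opposite edges (faces) on $\partial\Omega$. Then the usual discrete inf-sup condition holds, and so does the Bercovier-Pironneau inequality
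\begin{equation}\label{eq:BP}
 \|\nabla q\|_{L^2}\le c\sup_{0\ne v\in V_h}\frac{|(v,\nabla q)|}{\|v\|_{L^2}}\qquad\text{for all }q\in Q_h;
\end{equation}
see \cite[Theorems~1 and~2]{JLWZ} and \cite{Zulehner2022}. Here and below, $c$ and $c'$ are generic positive constants that depend neither on $\ell$ nor on $m$, and $\sim$ stands for two-sided bounds with such constants. We drop the level index whenever possible.

The smoothing property in \cite{JLWZ} is stated for the norm $(h^{d-2}\|\vr u\|^2+h^d\|\vr p\|^2)^{1/2}$ and its dual, where $\|\cdot\|$ is the Euclidean norm. We remove the powers of $h$ by passing to the domain $\Omega_h=h^{-1}\Omega$ and the unknowns $h^{-1}u(h\,\cdot)$, $p(h\,\cdot)$, and by dividing all bilinear forms by $h^d$. {\it From now on, all elements have diameter $\sim1$}, and $A$ and $B$ represent
\[
 a(u,v)=(\nabla u,\nabla v)+\gamma h^2(u,v),\qquad b(v,q)=-(\div v,q)=(v,\nabla q).
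\]
Here $(\cdot,\cdot)$ and $\|\cdot\|_0$ are the inner product and the norm of $L^2(\Omega_h)$. The quantity estimated in \cite[Subsection~3.3]{JLWZ} is now the spectral norm $\|\vr K\vr S^m\|$. Vectors and functions may be complex, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, and $\vr u$, $\vr p$ are the nodal vectors of $u$, $p$.

Hardy's inequality is invariant under dilations, and gives
\begin{equation}\label{eq:hardy}
 \|u\|_{L^2(\{x\in\Omega_h:\ \dist(x,\partial\Omega_h)\le R\})}\le c\,R\,\|\nabla u\|_0\qquad\text{for all }u\in H_0^1(\Omega_h)^d,\ R>0 .
\end{equation}
In particular, $h\|u\|_0\le c\|\nabla u\|_0$. Together with \eqref{eq:BP} and norm equivalences on single elements, this shows that, for finite element functions,
\begin{equation}\label{eq:basic}
 \|\vr u\|\sim\|u\|_0,\quad \|\vr p\|\sim\|p\|_0,\quad \langle A\vr u,\vr u\rangle\sim\|\nabla u\|_0^2,\quad \|B^T\vr p\|\sim\|\nabla p\|_0,\quad \|A\|\sim\|B\|\sim1 .
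\end{equation}

\begin{Definition}\label{def:local}
A family of iterations \eqref{eq:iteration} with matrices $\vr W_\ell$ is a {\it local smoother} if $\|\vr W_\ell\|\le c$ and if $\vr W_\ell$ only couples nodes of distance at most $c$. A local smoother is {\it regular} if, in addition, $\vr W_\ell$ is invertible with $\|\vr W_\ell^{-1}\|\le c$, and $\|\vr S_\ell^m\|\le c$ for all $m$.
\end{Definition}

No symmetry or block structure is required. The bound on $\vr W^{-1}$ is the condition $\|\hat{\vr K}-\vr K\|\le c$ that \cite{SZ,JLWZ} impose on the preconditioning matrix $\hat{\vr K}=\vr W^{-1}$. The smoothing rate of a smoother is
\[
 \eta(m)=\sup_{\ell}\ \sup_{n\ge m}\|\vr K_\ell\vr S_\ell^n\| .
\]

\section{Matrix-free Smoothers with a Multiscale Weight}
\label{sec:upper}

In this section, we fix a level and a non-decreasing function $\Lambda:\mathbb N\to[1,\infty)$ with
\begin{equation}\label{eq:budget}
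 \sum_{j\ge0:\ 2^j\le1/h}\frac1{\Lambda(2^j)}\le1 .
\end{equation}
All constants are independent of $\Lambda$. We set $J=1+\lfloor\log_2(1/h)\rfloor$ and $\delta_j=\Lambda(2^{j-1})^{-1/2}$ for $j\ge1$. Then $1\ge\delta_1\ge\delta_2\ge\dots$ and $\sum_{j=1}^J\delta_j^2\le1$.

\subsection{Construction of the Weight}

For $j\ge0$, a {\it $j$-cube} is a set $4^j(n+(0,1)^d)$ with $n\in\mathbb Z^d$. Let $\sigma$ be the $1$-periodic function with the values $1,-1,-1,1$ on the four quarters of $(0,1)$. It is orthogonal to all affine functions on $(0,1)$. The sign pattern
\[
 w_j(x)=\sigma(4^{-j}x_1)\cdots\sigma(4^{-j}x_d)
\]
is constant on $(j-1)$-cubes for $j\ge1$. With the coordinate projections $P_0u=(u_1,u_2)^T$ and $P_1u=(u_{d-1},u_d)^T$, we define the weight
\begin{equation}\label{eq:rho}
 \rho=3I+\sum_{\nu=0}^1P_\nu^T\,\Gamma\Big(\sum_{1\le j\le J,\ j\equiv\nu}\delta_jw_j\Big)P_\nu,
 \qquad \Gamma(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},
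\end{equation}
where $\equiv$ is congruence modulo $2$. Since $\Gamma(\theta)$ is symmetric and orthogonal, $I\le\rho\le5I$. Putting the oscillations into an angle keeps $\rho$ bounded although the $\delta_j$ are only square summable. This is a variant of the complex products of Salem and Zygmund \cite{SalemZygmund}.

For $w=\pm1$, we have $\Gamma(\theta+\delta w)=\cos\delta\,\Gamma(\theta)+w\sin\delta\,\Gamma(\theta+\pi/2)$. Applying this identity for $j=1,2,\dots,J$ in turn, we obtain
\begin{equation}\label{eq:expansion}
 \rho=\rho_*+\sum_{j=1}^Jw_jM_j,\qquad
 M_j=\sin\delta_j\Big(\prod_{i<j,\ i\equiv j}\cos\delta_i\Big)P_\nu^T\,\Gamma\Big(\frac\pi2+\sum_{j<i\le J,\ i\equiv j}\delta_iw_i\Big)P_\nu,
\end{equation}
with a constant matrix $\rho_*$ and $\nu\equiv j$. The symmetric matrix $M_j$ is constant on $j$-cubes. Since $\prod\cos\delta_i\ge1-\frac12\sum\delta_i^2\ge\frac12$ and $\sin\delta_j\ge\delta_j/2$, it satisfies
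\begin{equation}\label{eq:Mj}
 \tfrac14\delta_j|P_\nu e|\le|M_je|\le|e|\qquad\text{for all }e\in\mathbb C^d .
\end{equation}

The next lemma says that $\rho u$ cannot be close to a gradient if $u$ varies slowly. To state it, let
\[
 N_R(u)=\sup\big\{|(\rho u,v)|:\ v\in H_0^1(\Omega_h)^d,\ \div v=0,\ \|v\|_0+R\|\nabla v\|_0\le1\big\}.
\]

\begin{Lemma}\label{lem:weight}
Let $j\ge1$ and $R=4^j$. Then
\[
 \delta_{j+1}\|u\|_0\le c\,\big(N_R(u)+R\|\nabla u\|_0\big)\qquad\text{for all }u\in H_0^1(\Omega_h)^d .
\]
\end{Lemma}
\begin{proof}
If $j\ge J$, then $R\ge1/h$, and the claim follows from \eqref{eq:hardy}. For $j\le J$ and $\nu\equiv j$, we show
\begin{equation}\label{eq:onescale}
 \delta_j\|P_\nu u\|_0\le c\,\big(N_R(u)+R\|\nabla u\|_0\big).
\end{equation}
The claim for $j<J$ follows by adding \eqref{eq:onescale} for $j$ and $j+1$, because $N_{4R}\le N_R$ and $|u|\le|P_0u|+|P_1u|$.

Let $\varphi,\psi\in H_0^2(0,1)$ be the quadratic splines whose piecewise linear derivatives take the values $0,1,0,-1,0$ and $0,1,-2,1,0$, respectively, at the knots $0,\frac14,\frac12,\frac34,1$. Both derivatives have mean zero, $\int_0^1\sigma\varphi'=0$, and $\int_0^1\sigma\psi'=\frac12$. Moreover, $\int_0^1\sigma\varphi<0$, since $\varphi$ is symmetric about $\frac12$ and increasing on $(0,\frac12)$. Consider the field
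\[
 \big(\varphi(x_1)\psi'(x_2),\,-\varphi'(x_1)\psi(x_2)\big)\qquad\text{or}\qquad
 \varphi(x_3)\big(\varphi(x_1)\psi'(x_2),\,-\varphi'(x_1)\psi(x_2),\,0\big)
\]
for $d=2$ or $d=3$. By normalizing it and permuting the coordinates, we get divergence-free fields $\phi_1,\dots,\phi_d\in H_0^1((0,1)^d)^d$ with $\int\phi_n=0$ and $\int w_0\phi_n=e_n$, the $n$-th unit vector.

Let $\phi_{T,n}$ be the translated and dilated copy of $\phi_n$ on a $j$-cube $T$. We integrate \eqref{eq:expansion} against it. The terms with index $i>j$ and $\rho_*$ are constant on $T$ and contribute nothing. Now let $i<j$. On an $i$-cube in $T$, the matrix $M_i$ is constant, and each component of $\phi_{T,n}$ is a product of univariate functions, one of which is affine. So these terms contribute nothing either, and
\begin{equation}\label{eq:moment}
 \int_T\rho\,\phi_{T,n}\,dx=|T|\,M_je_n .
\end{equation}

Let $u_T$ be the mean value of $u$ on $T$. Summing over the $j$-cubes $T\subset\Omega_h$, we set
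\[
 v=\sum_T\sum_{n=1}^d(M_ju_T)_n\,\phi_{T,n},\qquad U^2=\sum_T|T|\,|M_ju_T|^2 .
\]
Then $\div v=0$ and $\|v\|_0+R\|\nabla v\|_0\le c\,U$. By \eqref{eq:moment} and Poincar\'e's inequality on each cube,
\[
 U^2=\sum_T\int_T\rho u_T\cdot\overline v\,dx\le|(\rho u,v)|+c\,R\|\nabla u\|_0\|v\|_0\le c\,U\big(N_R(u)+R\|\nabla u\|_0\big).
\]
Up to a null set, the rest of $\Omega_h$ lies within distance $\sqrt d\,R$ of the boundary. Hence Poincar\'e's inequality, \eqref{eq:hardy}, and \eqref{eq:Mj} give $\frac14\delta_j\|P_\nu u\|_0\le\|M_ju\|_0\le U+c\,R\|\nabla u\|_0$. This proves \eqref{eq:onescale}.
\end{proof}

\subsection{Weighted Chebyshev-Jacobi Smoothers}

We cut the reference element into $(k+1)^d$ congruent boxes and assign them to the velocity nodes in the natural order. Let $\omega_i$ be the union of the images of the boxes assigned to the node $i$. Our replacement for $\diag(A)$ is the block diagonal matrix
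\begin{equation}\label{eq:D}
 D_\rho=\diag\Big(\int_{\omega_i}\rho\,dx\Big)_i\sim I,
\end{equation}
with one $d\times d$ block for each interior velocity node. For $u,v\in V_h$, we have
\begin{equation}\label{eq:lumping}
 \langle D_\rho\vr u,\vr v\rangle=(\rho u^\flat,v^\flat),\qquad\|u-u^\flat\|_0\le c\,\|\nabla u\|_0,
\end{equation}
where $u^\flat$ equals the $i$-th nodal value of $u$ on $\omega_i$. The estimate holds elementwise, since $u-u^\flat$ vanishes for constant $u$.

Everything else is taken from \cite[Algorithm~2]{JLWZ}. The scaled Chebyshev-Jacobi method used there is generated by the polynomial
\[
 \pi_n(t)=\frac{C_{n+1}(3)-C_{n+1}(3-4t)}{(C_{n+1}(3)+1)\,t},
\]
which satisfies $\pi_n(t)>0$ and $t\,\pi_n(t)\le1$ on $[0,1]$. We fix any degrees $k_A,k_S\ge0$ and any diagonal matrix $D_S\sim I$, e.g., the diagonal of the pressure mass matrix, and set
\begin{align*}
 \hat A^{-1}&=\beta_A^{-1}\pi_{k_A}(\beta_A^{-1}D_\rho^{-1}A)D_\rho^{-1},&\beta_A&=\lambda_{\max}(D_\rho^{-1}A),\\
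 \hat S^{-1}&=\beta_S^{-1}\pi_{k_S}(\beta_S^{-1}D_S^{-1}\tilde S)D_S^{-1},&\beta_S&=\lambda_{\max}(D_S^{-1}\tilde S),\qquad\tilde S=B\hat A^{-1}B^T .
\end{align*}
The smoother is the symmetric inexact Uzawa method, i.e., \eqref{eq:iteration} with
\begin{equation}\label{eq:Khat}
 \vr W^{-1}=\hat{\vr K}=\begin{pmatrix}\hat A&B^T\\B&\tilde S-\hat S\end{pmatrix}
 =\begin{pmatrix}I&0\\B\hat A^{-1}&I\end{pmatrix}\begin{pmatrix}\hat A&0\\0&-\hat S\end{pmatrix}\begin{pmatrix}I&\hat A^{-1}B^T\\0&I\end{pmatrix}.
\end{equation}
For its analysis, we introduce
\[
 \vr H=\begin{pmatrix}H_u&0\\0&H_p\end{pmatrix}=\begin{pmatrix}\hat A-A&0\\0&\hat S-\tilde S\end{pmatrix},\qquad
 \vr N=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}.
\]
Then $\vr H+\vr N=\diag(I,-I)\hat{\vr K}$ and $\vr S=(\vr H+\vr N)^{-1}\vr H$.

\begin{Lemma}\label{lem:regular}
The smoother \eqref{eq:Khat} is local and regular, and $0\le\vr H\le c\,\vr I$. Moreover, there is a number $\alpha\sim1$ such that
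\begin{equation}\label{eq:Hu}
 |\langle H_u\vr u,\vr v\rangle-\alpha\langle D_\rho\vr u,\vr v\rangle|\le c\,\|\nabla u\|_0\|\nabla v\|_0\qquad\text{for all }u,v\in V_h .
\end{equation}
\end{Lemma}
\begin{proof}
By \eqref{eq:basic}, $\beta_A\sim1$. The symmetric matrix $X=\beta_A^{-1}D_\rho^{-1/2}AD_\rho^{-1/2}$ has its spectrum in $[0,1]$, and $\hat A=\beta_AD_\rho^{1/2}\pi_{k_A}(X)^{-1}D_\rho^{1/2}$. On $[0,1]$, we have
\[
 t\le1/\pi_{k_A}(t)\sim1\qquad\text{and}\qquad|1/\pi_{k_A}(t)-t-1/\pi_{k_A}(0)|\le c\,t .
\]
Hence $A\le\hat A\sim I$, and $-cA\le H_u-\alpha D_\rho\le cA$ for $\alpha=\beta_A/\pi_{k_A}(0)$, which gives \eqref{eq:Hu}. Next, $\beta_S\sim\|B\|^2\sim1$, and the same argument yields $\tilde S\le\hat S\sim I$.

The factorization \eqref{eq:Khat} now shows $\|\hat{\vr K}^{\pm1}\|\le c$. It also shows that the blocks of $\vr W$ are polynomials of fixed degree in $A$, $B$, $B^T$, $D_\rho^{-1}$, and $D_S^{-1}$. So the smoother is local. Let $|\vr x|_H^2=\langle\vr H\vr x,\vr x\rangle$. Since $\Re\langle\vr N\vr y,\vr y\rangle\ge0$, the vector $\vr y=\vr S\vr x$ satisfies $|\vr y|_H^2\le\Re\langle\vr H\vr x,\vr y\rangle$, and thus $|\vr S\vr x|_H\le|\vr x|_H$. Therefore, $\|\vr S^m\vr x\|\le c\,|\vr S^{m-1}\vr x|_H\le c\,\|\vr x\|$ for $m\ge1$.
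\end{proof}

The proof of locality and regularity applies equally to $\diag(A)$ in place of $D_\rho$, i.e., to the original smoother of \cite{JLWZ}.

\subsection{Smoothing Property}

The main step is the following resolvent estimate.

\begin{Lemma}\label{lem:resolvent}
Let $m\in\mathbb N$ and $\lambda\in\mathbb C$ with $|1-\lambda|\le1$ and $|\lambda|\ge1/(m+1)$. If $(\lambda\vr H+\vr N)\vr x=\vr f$, then
\[
 |\lambda|\,\|\vr x\|\le c\,\Lambda(m)\,\|\vr f\| .
\]
\end{Lemma}
\begin{proof}
Set $Y^2=\|\vr f\|\|\vr x\|/|\lambda|$. We have to show $\|\vr x\|^2\le c\,\Lambda(m)Y^2$. We may assume $\|\vr f\|\le|\lambda|\|\vr x\|$, so that $\|\vr f\|\le|\lambda|Y\le2Y$. The system reads
\begin{align}
 \lambda H_u\vr u+A\vr u+B^T\vr p&=\vr f_u,\label{eq:momentum}\\
 \lambda H_p\vr p-B\vr u&=\vr f_p.\label{eq:mass}
\end{align}

We begin with energy estimates. Testing with $\vr x$, taking real parts, and using $\Re\lambda\ge|\lambda|^2/2$, we find
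\[
 \tfrac12|\lambda|^2|\vr x|_H^2+\langle A\vr u,\vr u\rangle\le|\lambda|Y^2 .
\]
From $(\vr H+\vr N)\vr x=\vr f+(1-\lambda)\vr H\vr x$, we get $\|\vr x\|\le c\,(|\vr x|_H+Y)$. Consequently,
\begin{equation}\label{eq:energy}
 |\lambda|\,\|\vr x\|^2\le c\,Y^2,\qquad\|\nabla u\|_0^2+\|A\vr u\|^2\le c\,|\lambda|Y^2 .
\end{equation}
Testing \eqref{eq:momentum} with $\vr u$ gives $|\langle B\vr u,\vr p\rangle|\le c\,|\lambda|(\|\vr u\|^2+Y^2)$. Testing \eqref{eq:mass} with $\vr p$ then gives $\langle H_p\vr p,\vr p\rangle\le c\,(\|\vr u\|^2+Y^2)$. Hence
\begin{equation}\label{eq:equipartition}
 \|\vr x\|\le c\,(\|u\|_0+Y).
\end{equation}

If $|\lambda|>1/16$, the claim follows from \eqref{eq:energy}. Otherwise, we choose $j\ge1$ with $16^{-j-1}<|\lambda|\le16^{-j}$ and put $R=4^j\sim|\lambda|^{-1/2}$. Note that $16^j\le m+1$, and so $2^j\le m$. By \eqref{eq:energy}, \eqref{eq:basic}, and \eqref{eq:momentum},
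\begin{equation}\label{eq:sizes}
 \|u\|_0\le c\,RY,\qquad\|\nabla u\|_0\le c\,Y/R,\qquad\|\nabla p\|_0\le c\,\|B^T\vr p\|\le c\,Y/R .
\end{equation}

It remains to estimate $N_R(u)$. Let $v\in H_0^1(\Omega_h)^d$ with $\div v=0$ and $\|v\|_0+R\|\nabla v\|_0\le1$. Its Cl\'ement interpolant $v_h\in V_h$ satisfies $\|v-v_h\|_0+\|\nabla v_h\|_0\le c/R$. We test \eqref{eq:momentum} with $\vr v_h$. Since $(\nabla p,v)=0$, we obtain
\[
 |\lambda|\,|\langle H_u\vr u,\vr v_h\rangle|\le|\langle A\vr u,\vr v_h\rangle|+|(\nabla p,v_h-v)|+\|\vr f\|\|\vr v_h\|\le c\,Y/R^2,
\]
i.e., $|\langle H_u\vr u,\vr v_h\rangle|\le c\,Y$. On the other hand, \eqref{eq:Hu}, \eqref{eq:lumping}, and \eqref{eq:sizes} yield
\[
 |\langle H_u\vr u,\vr v_h\rangle-\alpha(\rho u,v)|
 \le c\,\big(\|\nabla u\|_0\|\nabla v_h\|_0+\|u^\flat-u\|_0\|v_h^\flat\|_0+\|u\|_0\|v_h^\flat-v\|_0\big)\le c\,Y .
\]
Thus $N_R(u)\le c\,Y$. Lemma~\ref{lem:weight} now gives $\|u\|_0^2\le c\,\delta_{j+1}^{-2}Y^2=c\,\Lambda(2^j)Y^2\le c\,\Lambda(m)Y^2$, and \eqref{eq:equipartition} completes the proof.
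\end{proof}

We pass from the resolvent to the powers of $\vr S$ by the Parseval argument of Borichev and Tomilov \cite{BT}; see \cite{Seifert} for results of this type in discrete time.

\begin{Theorem}\label{thm:upper}
Let $\Lambda\ge1$ be non-decreasing and satisfy \eqref{eq:budget}. Then the smoother \eqref{eq:Khat} with the weight \eqref{eq:rho} satisfies
\[
 \|\vr K\vr S^m\|\le c\,\frac{\Lambda(m)}m\qquad\text{for all }m\ge1,
\]
with a constant $c$ that is independent of $m$, $\Lambda$, and the level.
\end{Theorem}
\begin{proof}
Let $|\zeta|=r:=1+1/m$ and $\lambda=1-1/\zeta$. Then $\lambda$ is admissible in Lemma~\ref{lem:resolvent}, and $(\vr H+\vr N)(\zeta-\vr S)=\zeta(\lambda\vr H+\vr N)$. Hence $|\zeta-1|\,\|(\zeta-\vr S)^{-1}\|\le c\,\Lambda(m)$, and
\[
 \|(\vr I-\vr S)(\zeta-\vr S)^{-1}\|=\|\vr I+(1-\zeta)(\zeta-\vr S)^{-1}\|\le c\,\Lambda(m).
\]
The matrix on the left maps $\sum_{t\ge0}\zeta^{-t-1}\vr S^t\vr x$ to $\sum_{t\ge0}(t+1)\zeta^{-t-2}(\vr I-\vr S)\vr S^t\vr x$. Parseval's identity on the circle $|\zeta|=r$ and Lemma~\ref{lem:regular} give
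\[
 \sum_{t\ge0}(t+1)^2r^{-2t-4}\|(\vr I-\vr S)\vr S^t\vr x\|^2\le c\,\Lambda(m)^2\sum_{t\ge0}r^{-2t-2}\|\vr S^t\vr x\|^2\le c\,m\,\Lambda(m)^2\|\vr x\|^2 .
\]
For $t\le m$, we have $r^{2t+4}\le16e^2$ and
\[
 \|\vr K\vr S^m\vr x\|=\|\hat{\vr K}\vr S^{m-t}(\vr I-\vr S)\vr S^t\vr x\|\le c\,\|(\vr I-\vr S)\vr S^t\vr x\| .
\]
Therefore, $m^3\|\vr K\vr S^m\vr x\|^2\le c\,m\,\Lambda(m)^2\|\vr x\|^2$.
\end{proof}

By Cauchy's condensation test, \eqref{eq:series} is equivalent to $\sum_j1/\Lambda(2^j)<\infty$. In this case, a fixed multiple of $\Lambda$ satisfies \eqref{eq:budget} on all levels. We record three special cases.
\begin{enumerate}
\item For every $\varepsilon>0$, we obtain $\eta(m)\le c\,m^{-1}\log^{1+\varepsilon}(m+2)$. If \eqref{eq:stokes} has $H^2\times H^1$ regularity, then the approximation property holds, with pressures taken modulo constants; see \cite{Verfuerth} and \cite[Subsection~3.2]{JLWZ}. It does not involve the smoother. So the contraction number of the two-grid method with $m$ pre-smoothing steps obeys the same bound. As $\vr S$ is power-bounded, the same holds for the W-cycle if $m$ is sufficiently large; see \cite[Section~7.1]{Hackbusch}.
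\item The constant function $\Lambda=J$ gives $\|\vr K\vr S^m\|\le c\,(1+|\log h|)/m$ for all $m$.
\item If $\sum_{j=1}^J\delta_j\le1$, we can use the scalar weight $\rho=(3+\sum_{j=1}^J\delta_jw_j)I$ instead of \eqref{eq:rho}. All proofs apply with $M_j=\delta_jI$. Hence a diagonal matrix $D_\rho$ already gives $\eta(m)\le c\,m^{-1}\log^{2+\varepsilon}(m+2)$.
\end{enumerate}

\section{Lower Bounds}
\label{sec:lower}

We now consider an arbitrary local smoother. The constants may depend on those in Definition~\ref{def:local}. We write
\[
 \vr Z=\vr I-\vr S=\vr W\vr K,\qquad\vr G(z)=(z+\vr Z)^{-1}.
\]
For a set $E$ of nodes, $\vr 1_E$ is the diagonal projection onto the unknowns located in $E$.

\subsection{Decay of the Resolvent}

Our first lemma expresses that a pressure step cannot be smoothed without carrying information over a long distance.

\begin{Lemma}\label{lem:transport}
There are constants $R_0,c_0>0$ with the following property. If $R_0\le R\le c_0/h$, then there are sets of nodes $E$, $F$ with $\dist(E,F)\ge R$ such that $g(z)=\|\vr 1_E\vr G(z)\vr 1_F\|$ satisfies
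\begin{equation}\label{eq:transport}
 1\le c\,\Big(\frac{g(s)}R+R\,\|s\vr K\vr G(s)\|+\frac{\|s\vr G(s)\|}R\Big)
\end{equation}
for every $s>0$ for which $\vr G(s)$ exists.
\end{Lemma}
\begin{proof}
For small $c_0$, the domain $\Omega_h$ contains a ball of radius $10R$, whose center we take as the origin. Fix a smooth function $\chi_0$ that equals $1$ for $|x|\le4$ and $0$ for $|x|\ge5$. Let $q\in Q_h$ interpolate $\chi_0(\cdot/R)$, and let $\vr x=(0,\vr q)^T$. Then $\|\vr x\|\le c\,R^{d/2}$ and $\|\vr Z\vr x\|\le c\,\|\nabla q\|_0\le c\,R^{d/2-1}$. Let $F$ be the support of $\vr Z\vr x$. By locality, it lies within a bounded distance of the shell $4R\le|x|\le5R$. Let $E$ consist of the nodes of all elements that meet one of the balls $|x|\le R$ and $|x-8Re_1|\le R$. For large $R_0$, we have $\dist(E,F)\ge R$, and $q$ equals $1$ on the first ball and $0$ on the second one.

Fix a smooth function $\chi$ with support in the unit ball and integral $1$. The field
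\[
 v(x)=e_1\int_0^8\chi(x/R-te_1)\,dt\qquad\text{has}\qquad\div v=\frac{\chi(x/R)-\chi(x/R-8e_1)}R ,
\]
so that $(q,\div v)=R^{d-1}$. Its derivatives of order $i=0,1,2$ have $L^2$-norm at most $c\,R^{d/2-i}$, and its nodal interpolant $v_h\in V_h$ satisfies $\|v-v_h\|_{H^1}\le c\,R^{d/2-2}$. For any $\vr y=(\vr u,\vr p)^T$, we have
\[
 \langle\vr K\vr y,(\vr v_h,0)^T\rangle=-(p,\div v)+(u,-\Delta v+\gamma h^2v)+a(u,v_h-v)-(p,\div(v_h-v)).
\]
Since $h\le c_0/R$, the last three terms are bounded by $c\,R^{d/2-2}\|\vr y\|$. It follows that
\[
 R^{d-1}=(q-p,\div v)+(p,\div v)\le c\,R^{d/2-1}\big(\|\vr 1_E(\vr x-\vr y)\|+R\,\|\vr K\vr y\|+R^{-1}\|\vr y\|\big).
\]
Now take $\vr y=s\vr G(s)\vr x$, for which $\vr x-\vr y=\vr G(s)\vr 1_F\vr Z\vr x$, and insert the bounds for $\|\vr x\|$ and $\|\vr Z\vr x\|$.
\end{proof}

In the opposite direction, fast smoothing makes $g$ small. The first part of the next lemma is an elementary relation of the kind used in the theory of Ritt operators, cf.\ \cite{Seifert}. The second one is the Combes-Thomas estimate \cite{CT}.

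\begin{Lemma}\label{lem:decay}
(a) Let $z\ne0$, $\zeta=1+z\ne0$, and $2\|\vr Z\vr S^m\|\le|z||\zeta|^m$. Then $\vr G(z)$ exists, and
\[
 \|\vr G(z)\|\le2\Big(\frac m{|\zeta|}+\frac1{|z|}\Big)\max_{0\le t\le m}|\zeta|^{-t}\|\vr S^t\| .
\]
(b) There is a constant $c_1>0$ such that $\|\vr G(z)\|\le M$ with $M\ge1$ implies $g(z)\le2Me^{-c_1R/M}$.
\end{Lemma}
\begin{proof}
Part (a) follows from the identity
\[
 (\zeta-\vr S)\Big(\sum_{t=0}^{m-1}\zeta^{-t-1}\vr S^t+z^{-1}\zeta^{-m}\vr S^m\Big)=\vr I+z^{-1}\zeta^{-m}\vr Z\vr S^m,
\]
whose right-hand side has an inverse of norm at most $2$.

For (b), let $\Psi$ multiply the unknowns at the node $x$ by $e^{\kappa\dist(x,F)}$, where $0<\kappa\le1$. The entries of $\vr Z$ are bounded and only couple nodes of bounded distance. Hence $\|\Psi\vr Z\Psi^{-1}-\vr Z\|\le c\,\kappa$, which is at most $1/(2M)$ for $\kappa=c_1/M$ and small $c_1$. The Neumann series gives $\|\Psi\vr G(z)\Psi^{-1}\|\le2M$. Finally, $\Psi\vr 1_F=\vr 1_F$ and $\|\vr 1_E\Psi^{-1}\|\le e^{-\kappa R}$.
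\end{proof}

We will also use that $\log g$, being the logarithm of the norm of a holomorphic matrix function, is subharmonic wherever $\vr G$ exists.

\subsection{Regular Local Smoothers}

The next theorem is the converse of Theorem~\ref{thm:upper}. Its proof follows the pattern of the Paley-Wiener criterion for causal filters \cite{PW}.

\begin{Theorem}\label{thm:sum}
For every regular local smoother, there is a constant $c$ such that, on all levels,
\[
 \sum_{j\ge0:\ 2^j\le1/h}\frac1{1+2^j\|\vr K\vr S^{2^j}\|}\le c .
\]
\end{Theorem}
\begin{proof}
We may assume that $h$ is small, since otherwise the number of terms is bounded. Regularity gives $\|\vr G(z)\|\le c/\Re z$ for $\Re z>0$, and $\|\vr K\vr G(s)\|=\|\vr W^{-1}(\vr I-s\vr G(s))\|\le c$ for $s>0$. We apply Lemma~\ref{lem:transport} with $R=c_0/h$ and $s=\varepsilon_0/R$. If the constant $\varepsilon_0>0$ and $h$ are small enough, the last two terms in \eqref{eq:transport} contribute at most $1/2$. Therefore,
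\begin{equation}\label{eq:notsmall}
 s\,g(s)\ge c' .
\end{equation}

For $2^j\le1/h$, let $\Lambda_j=1+2^j\|\vr K\vr S^{2^j}\|$ and $\xi_j=c_22^{-j}\Lambda_j$, where $c_2=1+2\sup_\ell\|\vr W_\ell\|$. Then $\xi_j\ge2\|\vr Z\vr S^{2^j}\|$ and $\xi_j\ge2^{-j}\ge h\sim s$. Let $z=s/2+\mathrm i\xi$ with $|\xi|\ge\xi_j$. Lemma~\ref{lem:decay}(a) with $m=2^j$ gives $\|\vr G(z)\|\le c\,2^j$. Since $2^js\le c$, part (b) yields
\[
 \log(s\,g(z))\le c-c'R\,2^{-j}.
\]
Moreover, $\log(s\,g)\le c$ in the whole half-plane $\Re z\ge s/2$. A sum of distinct powers of $2$ is at most twice its largest term, and so
\[
 \log\big(s\,g(s/2+\mathrm i\xi)\big)\le c-c'R\sum_{j:\ \xi_j\le|\xi|}2^{-j}\qquad\text{for all }\xi\in\mathbb R .
\]

A subharmonic function that is bounded above in a half-plane is majorized by the Poisson integral of its boundary values. Seen from the point $s$, the part $|\xi|\ge\xi_j$ of the boundary has harmonic measure $\frac2\pi\arctan\frac s{2\xi_j}\ge c's/\xi_j$. Hence
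\[
 \log(s\,g(s))\le c-c'Rs\sum_j\frac{2^{-j}}{\xi_j}=c-\frac{c'\varepsilon_0}{c_2}\sum_j\frac1{\Lambda_j}.
\]
Comparison with \eqref{eq:notsmall} proves the theorem.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:sum}, Lemma~\ref{lem:regular}, and the condensation test give the following characterization.

\begin{Corollary}\label{cor:iff}
Let $\Lambda:\mathbb N\to[1,\infty)$ be non-decreasing. A regular local smoother with $\|\vr K_\ell\vr S_\ell^m\|\le c\,\Lambda(m)/m$ for all $\ell$ and all $m\ge1$ exists if and only if \eqref{eq:series} holds.
\end{Corollary}

Theorem~\ref{thm:sum} also shows that $\sup_mm\|\vr K\vr S^m\|\ge c'|\log h|$ for every regular local smoother and small $h$. This matches the second special case of Theorem~\ref{thm:upper}.

\subsection{Arbitrary Local Smoothers}

Without regularity, e.g., for iterations on the normal equation, the power of the logarithm still cannot be lowered below one.

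\begin{Theorem}\label{thm:all}
Every local smoother satisfies $\displaystyle\limsup_{m\to\infty}\frac{m\,\eta(m)}{\log m}>0$.
\end{Theorem}
\begin{proof}
Suppose that $\eta(m)=o(m^{-1}\log m)$. Then, on all levels, $\|\vr K\vr S^t\|\le c\log(t+2)/(t+1)$ and $\|\vr S^t\|\le1+\sum_{i<t}\|\vr Z\vr S^i\|\le c\log^2(t+2)$. Write $L(\tau)=\log(1/\tau)$. The series $\vr G(s)=\sum_{t\ge0}(1+s)^{-t-1}\vr S^t$ gives
\begin{equation}\label{eq:logs}
 \|\vr K\vr G(s)\|+\|s\vr G(s)\|\le c\,L(s)^2\qquad\text{for }0<s\le\tfrac12 .
\end{equation}

For a small constant $\tau_0$, we consider the domain
\[
 \Sigma=\big\{\tau e^{\mathrm i\vartheta}:\ 0<\tau<\tau_0,\ |\vartheta|<\pi/2+8/L(\tau)\big\},
\]
where we require $\pi/2+8/L(\tau_0)\le2$. Let $z\in\overline\Sigma$ with $|z|=\tau>0$, let $\zeta=1+z$, and let $m=\lfloor L(\tau)/\tau\rfloor$. Then $|\zeta|\ge1-8\tau/L(\tau)$, so that $|\zeta|^{-t}\le e^9$ for $0\le t\le m$ and small $\tau_0$. By assumption, $\|\vr Z\vr S^m\|=o(\tau)$ as $\tau\to0$, uniformly in the level. Thus we can fix $\tau_0$ such that Lemma~\ref{lem:decay}(a) applies and gives
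\[
 \|\vr G(z)\|\le c\,L(\tau)^3/\tau\le|z|^{-2}\qquad\text{on }\overline\Sigma\setminus\{0\}.
\]

The function $\Phi(z)=z\log^4(1/z)$ is holomorphic and bounded in $\Sigma$, and tends to $0$ at the origin. For $|\vartheta|=\pi/2+8/L(\tau)$, its argument has the modulus $|\vartheta|-4\arctan(|\vartheta|/L(\tau))\in[\pi/2,2]$. So $\Re\Phi\le0$ on the two sides of $\Sigma$. For $R$ and $g$ as in Lemma~\ref{lem:transport}, consider the subharmonic function
\[
 \log g(z)+2\log|z|+c_3R\,\Re\Phi(z).
\]
It is non-positive on the two sides, and so is its upper limit at the origin. On the arc $|z|=\tau_0$, Lemma~\ref{lem:decay}(b) gives $g\le2\tau_0^{-2}e^{-c_1\tau_0^2R}$. So the function is at most $\log2$ there if we choose $c_3=c_1\tau_0^2/\sup_\Sigma|\Phi|$. By the maximum principle,
\begin{equation}\label{eq:fast}
 g(s)\le2s^{-2}\exp\big(-c_3Rs\,L(s)^4\big)\qquad\text{for }0<s<\tau_0 .
\end{equation}

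For small $s$, we now take $L=L(s)$, $R=s^{-1}L^{-5/2}$, and a level with $R\le c_0/h$. Inserting \eqref{eq:logs} and \eqref{eq:fast} into \eqref{eq:transport}, we arrive at
\[
 1\le c\,\big(L^{5/2}e^{L-c_3L^{3/2}}+L^{-1/2}+L^{9/2}e^{-L}\big).
\]
The right-hand side tends to $0$ as $s\to0$, which is a contradiction.
\end{proof}

\subsection{Periodic Local Smoothers}

Finally, let $\Omega=(0,1)^d$ be divided into cubes of side $h$, so that the scaled mesh is part of the unit grid on $\mathbb R^d$. We call a local smoother {\it periodic} if there is an integer $n_0$, independent of the level, with the following property. The rows of $\vr W_\ell$ that belong to nodes at distance more than $n_0$ from $\partial\Omega_h$ are rows of a matrix on the infinite grid that commutes with the translations by $n_0\mathbb Z^d$. This matrix may depend on $\ell$. The smoothers of \cite{JLWZ} with fixed Chebyshev degrees are periodic.

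\begin{Theorem}\label{thm:periodic}
Every periodic local smoother satisfies $\eta(m)\ge c'/\sqrt m$ for all $m\ge1$.
\end{Theorem}
\begin{proof}
Since $\eta$ is non-increasing, we may assume that $\eta(m)\to0$, and it suffices to consider large $m$. The interior stencils of the $\vr W_\ell$ lie in a bounded subset of a finite-dimensional space, so they converge along a subsequence of levels. Those of $\vr K_\ell$ converge to the stencil for $\gamma=0$. Let $\vr W$, $\vr K$, and $\vr S=\vr I-\vr W\vr K$ now denote the limits on the infinite grid. For fixed $m$, every finitely supported vector can be shifted by a period far into the interior of a fine mesh. Hence $\|\vr K\vr S^m\|\le\eta(m)$ on square summable vectors.

Let $\vr K(t)$ and $\vr S(t)$ be the restrictions of $e^{-\mathrm itx_1}\vr Ke^{\mathrm itx_1}$ and $e^{-\mathrm itx_1}\vr Se^{\mathrm itx_1}$ to the finite-dimensional space of $n_0\mathbb Z^d$-periodic vectors, with the Euclidean norm on one period. Here the exponentials multiply the nodal values. These symbols are analytic in $t$, and $\vr K(t)$ is Hermitian for real $t$. By Plancherel's theorem,
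\[
 \|\vr K(t)\vr S(t)^m\|\le\eta(m),\qquad\|(\vr I-\vr S(t))\vr S(t)^m\|\le c\,\eta(m)\qquad\text{for all }t\in\mathbb R .
\]
In particular, all eigenvalues of $\vr S(t)$ lie in the closed unit disc.

Let $\vr x_0$ represent $(u,p)=(0,1)$, and let $\vr y_0$ represent $(e_1,0)$. Both lie in the kernel of $\vr K(0)$, so $\vr S(0)\vr x_0=\vr x_0$. Let $\Pi(t)$ be the spectral projection of $\vr S(t)$ for a small circle around $1$ that separates $1$ from the other eigenvalues of $\vr S(0)$. For small $t$, it is analytic and has constant rank $n$, and $\Pi(0)\vr x_0=\vr x_0$. The determinant $\Delta(t)$ of $\vr S(t)$ on the range of $\Pi(t)$ is analytic. The smooth function $|\Delta(t)|^2$ of the real variable $t$ attains its maximum $1$ at $t=0$. Hence $|\Delta(t)|\ge e^{-ct^2}$ for small real $t$.

Take $t=m^{-1/2}$. On the range of $\Pi(t)$, the matrix $\vr S(t)^m$ has its eigenvalues in the closed unit disc, and its determinant has modulus at least $e^{-c}$. The Cayley-Hamilton theorem gives $\Pi(t)=\sum_{i=1}^na_i\vr S(t)^{im}\Pi(t)$ with $\sum_i|a_i|\le2^ne^c$. Therefore,
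\begin{equation}\label{eq:CH}
 \|\vr K(t)\Pi(t)\|\le c\,\eta(m).
\end{equation}

On the other hand, consider $f(t)=\langle\vr K(t)\Pi(t)\vr x_0,\vr y_0\rangle$. Since $\vr K(0)\vr y_0=0$, we have $f(0)=0$ and $f'(0)=\langle\vr K'(0)\vr x_0,\vr y_0\rangle$. Since $\vr K\vr x_0=0$, we have $\vr K'(0)\vr x_0=\mathrm i\vr K(x_1\vr x_0)$. The vector $x_1\vr x_0$ represents the pressure $x_1$, whose gradient is $e_1$. Thus $f'(0)/\mathrm i$ is the sum of the integrals of the scalar velocity basis functions whose nodes lie in one period, which is $n_0^d$. It follows that $\|\vr K(t)\Pi(t)\|\ge c't$ for small $t>0$. Together with \eqref{eq:CH}, this proves the theorem.
\end{proof}

\section{Conclusions and Outlook}
\label{sec:conclusions}

The rate $m^{-1/2}$ is the limit for periodic local smoothers on uniform grids, but it is not a consequence of locality. A multiscale Jacobi weight takes the matrix-free smoother of \cite{JLWZ} to within a logarithmic factor of the Braess-Sarazin rate, and a logarithmic loss is unavoidable for local stationary iterations. For regular local smoothers, \eqref{eq:series} describes exactly which rates $\Lambda(m)/m$ with non-decreasing $\Lambda\ge1$ can be attained.

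These statements are asymptotic in $m$. We have not tracked the constants or carried out numerical experiments, and we make no claim that the weight pays off for the few smoothing steps used in practice. The lower bounds apply to the smoothing property, which provides only an upper bound for the multigrid contraction number. Two questions remain open: whether \eqref{eq:series} is also necessary without regularity, and whether every rate allowed by \eqref{eq:series} can be attained with a scalar weight.

\end{document}
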